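# Batching Adaptive Item Cold-Start Policies under Gaussian Noise, with One Rating per User

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender that models a new item from $B$ solicited ratings can pick all raters at once, which is quick, or one at a time, which can be far more accurate. We study the trade-off between these extremes in the $d$-dimensional latent factor model with independent Gaussian noise of known variances. Our main theorem states that every adaptive policy, on every finite pool, can be simulated exactly in $r$ rounds with $O(B+dB/r+d\log d)$ ratings in expectation, without asking any user twice. The simulation therefore matches the policy under every prior and every loss. For $B\ge 2r$, exact simulation needs $\Omega(B+dB/r)$ ratings in the worst case.

The term $dB/r$ can be divided by $\log(2+d/r)$ if $r\ge2$, a small failure probability is allowed, and the real ratings are more precise than the policy's by a fixed factor $1+\delta$. This second bound is optimal up to constants when $\gamma>0$ is fixed, $d$ is large, $r\le d^{1-\gamma}$ and $B\ge4(r+1)$, even if only the mean squared error has to be matched.

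## 1. Introduction

Collaborative filtering cannot model an item that nobody has rated. Anava et al. [1] treat this *item cold-start* problem as a design problem. A publisher who knows the latent vectors of her users invites $B$ of them to rate the new item, and then predicts the ratings of the others. To keep the review short, she sends all the invitations together. The first direction that Anava et al. leave open is the adaptive version, in which each invitation may depend on the earlier answers.

Under a Gaussian prior and squared loss, adaptivity is useless, because the posterior covariance does not depend on the answers. Under other priors it can be decisive. A few ratings may reveal the item's genre, and with it the users worth consulting. A fully adaptive review, however, waits for an answer $B$ times.

This work asks how many ratings a publisher needs in order to do as well as *any* adaptive policy, if she can wait only $r$ times. We keep the constraint of [1] that each user has a single rating to give. This constraint is the main difficulty: once the most informative users are spent, their substitutes may be weaker by any number of orders of magnitude.

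Section 2 defines the model, Section 3 gives two algorithms, and Section 4 proves lower bounds. Section 5 lists what remains open. The lemmas are proved in the appendix.

### 1.1 Informal Statement of Results

Throughout, the noise is independent and Gaussian with known variances, and $d$ is the number of item parameters.

1. Every adaptive policy with budget $B$ can be simulated exactly in $r$ rounds, using $O(B+dB/r+d\log d)$ users in expectation (Theorem 5). Thus for $B\ge d\log d$, $d$ rounds and $O(B)$ ratings suffice, whatever the size and conditioning of the pool.
2. For $B\ge2r$, exact simulation can require $\Omega(B+dB/r)$ users (Theorem 8). The worst-case overhead is therefore $\Theta(1+d/r)$ once also $B\ge\min\{r,d\}\log d$.
3. Suppose that $r\ge2$ and that real ratings are more precise by a factor $1+\delta$, or can be independently repeated. Then $O_\delta\big(d+B+dB/(r\log(2+d/r))\big)$ ratings suffice, with failure probability at most $(2+d/r)^{-(r-1)/4}$ (Theorem 7).
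4. For $r\le cd/\log d$ and $B\ge4(r+1)$, merely approaching the policy's mean squared error can require $\Omega(d+dB/(r\log d))$ ratings, even with these advantages (Theorem 10).

The main new tool is one fractional design that stays within a constant factor of the optimal D-efficiency after *any* deletion of as many users as its budget (Lemma 3). We count ratings and rounds, and make no claims about running time.

### 1.2 Related Work

***Cold-start and optimal design.*** Adaptive interviews are widely used for new users, through decision trees [2] and Bayesian questioning [3]. For items, [1] analyzes a one-round greedy rule under a diagonality assumption. One-round A-optimal design now has strong guarantees without that assumption [4, 5]. Their benchmark is the best fixed design, whereas ours is an arbitrary adaptive policy.

***Batched experiments.*** Few batches suffice for regret minimization in ordinary and linear bandits [6, 7, 8]. The value of adaptivity for best-arm identification is studied in [9]. These results concern a specific objective and allow repeated pulls. Feeding a sequential bandit algorithm from queues of stored samples is also standard [10]. We know of no earlier trade-off between rounds and budget for arbitrary policies on a pool of unrepeatable linear measurements.

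***Borrowed tools.*** Our notion of simulation is Blackwell's [11]. Lemma 1 is a sequential form of the classical comparison of normal experiments [12, 13]. We use volumetric spanners [14, 15], peeled in layers as in robust coresets [16] and spanner bundles [17]. Capping leverage by reweighting is due to [18], and counting additions by a determinant follows [19].

Theorem 7 combines dithered quantization [20] with prefetching [21]. The lower bounds use pointer chasing [22] and wiretap codes [23].

## 2. Preliminaries and Model

### 2.1 The Latent Factor Model

As in [1], user $u$ gives the new item the rating
$$R_u=\mu+b_u+b+q^\top P_u+\varepsilon_u .$$
Here $\mu$, $b_u$ and $P_u\in\mathbb R^{d-1}$ are known, $d\ge2$, and $\theta=(b,q)\in\mathbb R^d$ is unknown. We assume that the $\varepsilon_u\sim N(0,\sigma_u^2)$ are independent, with known $\sigma_u>0$.

Put $v_u=(1,P_u)/\sigma_u$. After shifting and scaling, the rating of $u$ has law $N(\langle v_u,\theta\rangle,1)$. The available users form a finite pool $V$. For weights $x\ge0$ and a set $S\subseteq V$, write
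$$M(x)=\sum_u x_uv_uv_u^\top,\qquad M_S=\sum_{u\in S}v_uv_u^\top .$$

Predictions are evaluated on a population disjoint from the raters, again as in [1]. The *excess error* is the expected mean squared error on that population, minus its mean noise variance.

### 2.2 Problem Definition

A *policy* with budget $B$ *requests* $B$ distinct users. Each request is a function of a random seed and the earlier ratings. The policy's *transcript* consists of the seed, the requests and the ratings.

An *$r$-round scheme* *asks* at most $r$ disjoint sets of users, each chosen from the ratings of earlier rounds and private randomness. Its *cost* is the number of users asked.

A scheme *simulates* a policy with error $\eta$ if, for every $\theta$, it outputs a transcript whose law is within total variation distance $\eta$ of the policy's. The simulation is *exact* if $\eta=0$. Applying the policy's estimator to an exactly simulated transcript gives the same expected loss, for every prior and every loss.

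Simulation has two parts.

- **Rating Synthesis (Problem A):** answer the policy's requests from the ratings already collected.
- **User Selection (Problem B):** choose whom to ask so that Problem A remains solvable.

## 3. Algorithms and Analysis

### 3.1 Synthesizing Ratings

An *account* relative to a history $\mathcal H$ is a pair $(R,s)$ in which the *precision* $R\succeq0$ is determined by $\mathcal H$, and $s\sim N(R\theta,R)$ given $\mathcal H$.

**Lemma 1.** *Let $(R,s)$ be an account, and let $v$ be determined by $\mathcal H$.*

*(Deposit.) If $y\sim N(\langle v,\theta\rangle,1)$ given $(\mathcal H,s)$, then $(R+vv^\top,s+yv)$ is an account relative to $\mathcal H$.*

*(Withdrawal.) If $vv^\top\preceq R$, then without knowing $\theta$ one can generate $y$ with law $N(\langle v,\theta\rangle,1)$ given $\mathcal H$, such that $(R-vv^\top,s-yv)$ is an account relative to $(\mathcal H,y)$.*

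This solves Problem A as long as the requested set $\mathcal T$ and the asked set $\mathcal A$ satisfy $M_{\mathcal T}\preceq M_{\mathcal A}$.

For Problem B we use the following fact [15, Theorem 3.6]. Every finite family of vectors in $\mathbb R^d$ has a subfamily $S$ of size at most $3d$ such that $vv^\top\preceq M_S$ for every $v$ in the family. Removing such subfamilies repeatedly partitions $V$ into *layers* $S_1,S_2,\dots$ with
$$|S_j|\le3d,\qquad v_uv_u^\top\preceq M_{S_j}\quad\text{for all }u\text{ in layers after }S_j.\tag{1}$$

If ratings could be repeated, we could collect $\ell=\lceil B/r\rceil$ copies of $S_1$ as a reserve, answer $\ell$ requests from it, and restore it by asking the requested users. With one rating per user this fails, because the policy may request the reserve's own members. Building a new reserve in every round costs order $dB$ in total. The next subsection shows how to repair the reserve cheaply.

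### 3.2 Exact Simulation

Set
$$\ell=\Big\lceil\frac{B}{\min\{r,d\}}\Big\rceil,\qquad \frac1\alpha=4\ell+24\ln d,\qquad L=\Big\lceil\frac Bd+\frac2\alpha\Big\rceil,\qquad m=dL .$$
Then $m=O(B+dB/r+d\log d)$. Since $V$ is finite, we can fix $\epsilon>0$ so small that, for all $F,S\subseteq V$,
$$M_F\preceq\epsilon I+M_S\quad\Longrightarrow\quad M_F\preceq M_S.\tag{2}$$

We first limit how much the reserve relies on any one user. Call weights $w$ *$\beta$-flat* if $w_uv_uv_u^\top\preceq\beta(\epsilon I+M(w))$ for all $u$.

**Lemma 2.** *For $x\ge0$ and $\beta>0$, there is a coordinatewise greatest $\beta$-flat vector $w$ with $0\le w\le x$. It differs from $x$ in at most $d/\beta$ coordinates.*

We call $w$ the *$\beta$-flattening* of $x$. For $\beta=\alpha$ we write $G(x)=\epsilon I+M(w)$.

Next we give a little weight to every layer, however deep:
$$x^0_u=\tfrac12\min\{1,(L/j)^2\}\qquad(u\in S_j).$$
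By (1), $\sum_ux_u^0\le3m$. The key point is that this one design is prepared for every set of $m$ deletions.

**Lemma 3.** *Let $D\subseteq V$ with $|D|\le m$, and let $X=\epsilon I+\sum_{u\notin D}x_u^0v_uv_u^\top$. If $Y\subseteq V\setminus D$ has size $sm$ with $s\ge1$, then*
$$\ln\det(X+M_Y)-\ln\det X\le 8d+d\ln s .$$

The algorithm keeps weights $x$, starting from $x^0$. It *promotes* a user by setting $x_u=1$. A user is *live* until the policy requests it.

A *sample* $Z$ contains each user $u$ independently with probability $x_u^0$. Let $w$ be the $\alpha$-flattening of $x$. The sample is *good for $x$* if
$$\epsilon I+\sum_{u\text{ live, promoted}}w_uv_uv_u^\top+\sum_{u\in Z\text{ live, unpromoted}}v_uv_u^\top\ \succeq\ \tfrac12G(x).\tag{3}$$
Testing (3) requires no ratings.

**Algorithm 1 (Exact Batching).** Set $x=x^0$, draw a sample $Z_0$, and open an empty account. In each round, until all $B$ requests are answered:

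1. While some live unpromoted user has $v_u^\top G(x)^{-1}v_u>\alpha$, promote the first such user in a fixed order.
2. If $Z_0$ is good for $x$, let $Z=Z_0$. Otherwise draw fresh samples until one is good, and call it $Z$.
3. Ask every user not yet asked who is promoted, belongs to $Z$, or has been requested. Deposit their ratings.
4. Answer the next $\ell$ requests by withdrawals. Set $x_u=0$ for each requested user.

**Lemma 4.** *For every sequence of $B$ requests, at most $18m$ users are promoted.*

We can now state the main result.

**Theorem 5.** *In the Gaussian model of Section 2, for every finite pool, every policy with budget $B$ and every $r\ge1$, Algorithm 1 simulates the policy exactly in at most $r$ rounds. It asks no user twice, and for every $\theta$ its expected cost is at most $24m=O(B+dB/r+d\log d)$.*

The algorithm uses the policy only as a black box. It needs to know neither the prior nor the loss.

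*Proof.* There are at most $\min\{r,d\}$ rounds.

*Step 2 terminates.* After Step 1, every rank-one term in (3) is at most $\alpha G(x)$. For promoted users this is flatness, and for the others it is the stopping rule. The term $\epsilon I$ can be split into deterministic pieces obeying the same bound. For a fresh sample, the left side of (3) has expectation at least $G(x)$, because $w\le x$.

We apply the matrix Chernoff bound [24]. If independent $d\times d$ matrices satisfy $0\preceq X_i\preceq\alpha I$ and $\sum\mathbb EX_i\succeq I$, then $\sum X_i\succeq I/2$ except with probability at most $de^{-1/(8\alpha)}$. After conjugating by $G(x)^{-1/2}$, this shows that a fresh sample fails to be good with probability at most $d^{-2}$.

*The withdrawals are allowed.* After Step 3, let $\mathcal A$ be the asked set and $\mathcal T\subseteq\mathcal A$ the requested set. Let $F$ be any set of at most $\ell$ live users. Remove the terms of $F$ from (3). Since $w\le1$ and $\ell\alpha\le1/4$,
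$$\epsilon I+M_{\mathcal A\setminus(\mathcal T\cup F)}\succeq(\tfrac12-\ell\alpha)G(x)\succeq\ell\alpha\, G(x)\succeq M_{F\setminus\mathcal A}.$$
The last step holds because the users of $F\setminus\mathcal A$ are unpromoted. By (2), $M_{\mathcal T\cup F}\preceq M_{\mathcal A}$. Hence every withdrawal in Step 4 is allowed.

*The simulation is exact.* Condition on all the sampling coins. The asked sets are then functions of the earlier requests. By Lemma 1, each answer has law $N(\langle v_u,\theta\rangle,1)$ given the preceding transcript. So the transcript has exactly the policy's law, and it is independent of the coins.

*The cost.* At most $18m$ users are promoted, at most $B\le m$ are requested, and $\mathbb E|Z_0|\le3m$. The weights $x$ are a function of the requests, so they are independent of $Z_0$. Each round therefore replaces $Z_0$ with probability at most $d^{-2}$. A replacement has expected size at most $3m/(1-d^{-2})\le4m$. Over at most $d$ rounds, replacements contribute at most $4m/d\le2m$. The total is at most $24m$. ∎

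### 3.3 Simulation with Speculation

We say that a scheme has *slack* $\delta\in(0,1]$ if its real ratings have variance $1/(1+\delta)$, while the policy's ratings have variance $1$. Independently repeatable ratings give slack $1$ at twice the cost, by averaging pairs. In that setting a policy that repeats users is covered too, by putting $B$ copies of each user in the pool.

With slack, we can arrange that the requests depend on ratings from after the first round only through a few small integers. The scheme guesses these integers and asks the corresponding users in advance.

Let $r\ge2$, and set
$$\kappa=2+\frac dr,\qquad T=\max\Big\{1,\Big\lfloor\frac{(r-1)\ln\kappa}{2\ln(2^{12}/\delta)}\Big\rfloor\Big\},\qquad\ell=\lceil B/T\rceil .$$
Let $S$ be the union of the first $\lceil4\ell/\delta\rceil$ layers, and call the other users *outsiders*. Work in the span of the pool, in coordinates where $\frac\delta2M_S=I$. By (1), every outsider has $\|v_u\|^2\le1/(2\ell)$.

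The first round asks $S$, which gives a *main account* of precision $M_S+2I$. Withdrawing the coordinate vectors yields a *pilot estimate* $z_1\sim N(\theta,I)$. The remainder is independent of $z_1$ and has precision $M_S+I$.

***The base process.*** We first describe a procedure that ignores the limit on rounds. It keeps a debt matrix $E$, initially $0$, and a second account, initially empty. It repeats the following two steps.

- **Block.** Answer the next $\ell$ requests from the main account. For each requested outsider, add $v_uv_u^\top$ to $E$. Then deposit the real ratings of these outsiders in the second account.
- **Transfers.** While $E$ has an eigenvalue $\lambda>1/2$ with unit eigenvector $w$, do the following. Withdraw $\sqrt{(1+\delta)\lambda}\,w$ from the second account, and rescale the result to $\xi\sim N(\langle w,\theta\rangle,1/((1+\delta)\lambda))$. Round $\xi$ to a value $y$ as described below. Deposit the observation $\sqrt\lambda\,y$, with vector $\sqrt\lambda\,w$, in the main account. Subtract $\lambda ww^\top$ from $E$.

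To round, put $\tau^2=\delta/((1+\delta)\lambda)$. Draw $\rho$ as the length of a standard Gaussian vector in $\mathbb R^3$, and draw $U$ uniformly from $[0,1]$. Let $y$ be the point of the lattice $2\tau\rho(\mathbb Z+U)$ nearest to $\xi$.

Given $\xi$ and $\rho$, the error $y-\xi$ is uniform on $[-\tau\rho,\tau\rho]$. A coordinate of a uniform point on the unit sphere of $\mathbb R^3$ is uniform on $[-1,1]$. Hence $y-\xi\sim N(0,\tau^2)$, independently of $\xi$.

Each block starts with $E\preceq I/2$ and adds trace at most $1/2$. So $E\preceq I$ throughout, and there are at most $T$ blocks and $T$ transfers. The main account has precision $I-E+M_{S\setminus\mathcal T}$, where $\mathcal T$ is the requested set. Between steps, the second account has precision $(1+\delta)E$. All withdrawals are therefore allowed.

The second account is an account relative to the whole past of the main account, including the earlier values $y$. Given that past, the $j$-th transfer thus satisfies
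$$e_j:=y_j-\langle w_j,\theta\rangle\sim N(0,1/\lambda_j).\tag{4}$$
The pair $(w_j,\lambda_j)$ is determined by the transcript, so the deposit is valid. By Lemma 1, the base process produces exactly the policy's transcript law. It never uses $z_1$.

***The tree of guesses.*** Predict $y_j$ by $\hat y_j=\langle w_j,z_j\rangle$, and update $z_{j+1}=z_j+(y_j-\hat y_j)w_j$. Let $k_j\ge1$ be the rank of $y_j$ when its lattice is ordered by distance from $\hat y_j$.

Draw all private randomness in advance. Given this randomness and the first round's ratings, the ranks $k_1,k_2,\dots$ determine the values $y_j$, and hence all requests. The possible runs therefore form a tree known to the scheme.

A block node has one child, joined by an edge of weight $1/2$. A transfer node has a child for each rank $k$, joined by an edge of weight $1/(2k(k+1))$. The weight of a path is the product of its edge weights. Let $\Pi$ be the weight of the whole path that the base process actually follows.

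**Lemma 6.** *For every $\theta$, $\ \mathbb E\,\Pi^{-1/2}\le(2^{12}/\delta)^{T/2}$.*

**Algorithm 2 (Speculative Batching).** Ask $S$ in the first round, and start at the root. In each of the next $r-1$ rounds:

1. Mark every block node reached from the current node by a path of weight at least $1/\kappa$, including the current node.
2. Ask the outsiders of all marked blocks, omitting those already asked.
3. Continue the base process until it ends or meets an unmarked block.

If some request remains unanswered at the end, report failure.

**Theorem 7.** *In the Gaussian model with slack $\delta\in(0,1]$, let $r\ge2$. Every policy with budget $B$ can be simulated in $r$ rounds with error at most $(2+d/r)^{-(r-1)/4}$ and with cost always*
$$O_\delta\Big(d+B+\frac{dB}{r\log(2+d/r)}\Big).$$

*Proof.* If $r>B$, run the policy itself, adding noise to the real ratings. Otherwise use Algorithm 2.

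The edge weights below each node sum to at most $1/2$. All paths from a node therefore have total weight at most $2$, and a round marks at most $2\kappa$ blocks. The cost is at most
$$3d\lceil4\ell/\delta\rceil+2\kappa\ell r=O_\delta(\ell(d+r)).$$
Since $\ell\le1+O_\delta(B/(r\ln\kappa))$ and $r\le B$, this is the stated bound.

The algorithm outputs the transcript of the base process unless it fails. If $T=1$, all requests can be answered after the first round, so it never fails. Suppose that $T>1$. Every round that does not finish the process advances along a path of weight less than $1/\kappa$. Failure therefore implies $\Pi<\kappa^{-(r-1)}$. By Lemma 6 and Markov's inequality, this has probability at most
$$(2^{12}/\delta)^{T/2}\kappa^{-(r-1)/2}\le\kappa^{-(r-1)/4}.\qquad∎$$

## 4. Lower Bounds

In this section all variances equal $1$, the item's bias is $0$, and every $P_u$ is a coordinate vector. Each user thus measures one coordinate of $\theta$.

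### 4.1 Exact Simulation

**Theorem 8.** *For $d\ge2$, $r\ge1$ and $B\ge2r$, there are a pool and a policy with budget $B$ such that every exact $r$-round simulation without slack has, for some $\theta$, expected cost at least*
$$\max\Big\{B,\ \frac{(d-1)B}{32r}\Big\}.$$

*Proof.* Give the $d-1$ latent coordinates independent $N(0,1)$ priors. A *cell* is a coordinate measured by exactly $n$ users of the pool. It is *complete* once all of them have been asked.

*Exactness forces the scheme to use the real ratings.* Suppose that the policy reads whole cells. Let $c$ be the $j$-th cell it reads and $\bar y$ the average rating there. Then
$$\mathbb E\Big(\theta_c-\frac{n\bar y}{n+1}\Big)^2=\frac1{n+1},$$
and the same must hold for the scheme's output.

Given everything the scheme knows, $\theta_c$ has variance $1/(n'+1)$, where $n'\le n$ users of $c$ were asked. So equality forces $n'=n$ and forces $n\bar y/(n+1)$ to be the posterior mean. Almost surely, then, every cell in the output is complete, and its output average is its real average. A single cell with $n=B$ gives the bound $B$.

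*The policy.* For the other bound we may assume $d-1\ge2r$. Put $T=2r$, $n=\lfloor B/T\rfloor$ and $K=\lfloor(d-1)/T\rfloor$. Use cells $(j,i)$ with stage $j\in[T]$ and index $i\in\mathbb Z_K$.

For a large integer $N$, let $D_{j,i}(1),\dots,D_{j,i}(T)$ be the base-$K$ digits of $\lfloor N\bar y_{j,i}\rfloor\bmod K^T$. The policy reads the cells $(j,i_j)$ in order, where
$$i_j=\sum_{t<j}D_{t,i_t}(j)\bmod K .$$
The scheme must complete every cell on the path defined by the real ratings.

*Progress in a round.* Let the *frontier* $f$ be the first stage whose path cell is incomplete. Consider a round that completes this cell. Condition on $\theta$, on the scheme's randomness, and on all ratings in the pool except the previously unseen ones of this cell.

The cell's average is then Gaussian with variance at least $n^{-2}$. Its digits are within distance $\eta$ of uniform, where $\eta\le1/(2T)$ for large $N$. The map from its digits $f+1,\dots,T$ to $(i_{f+1},\dots,i_T)$ is a triangular bijection. These indices are therefore also within $\eta$ of uniform.

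Let $o_j$ be the number of complete cells of stage $j$ after the round. For $j>f$,
$$\Pr[\text{the frontier passes }j\text{ in this round}]\le\frac{o_j}K\Pr[\text{it reaches }j\text{ in this round}]+\eta .$$

Each stage is first reached in only one round. If the expected cost is $Q$, the expected number of complete cells is at most $Q/n$. Summing over rounds and stages gives
$$T\le r+\frac{Q}{nK}+rT\eta .$$
Hence $Q\ge nKr/2\ge(d-1)B/(32r)$. ∎

### 4.2 Mean Squared Error

The next bound does not require the scheme to imitate the policy. It rests on the following game.

There are $T$ stages of $K$ cells. Draw independent uniform permutations $\pi_1,\dots,\pi_T$ of $[K]$ and independent uniform signs $c_{j,i}$. Opening cell $(j,i)$ reveals its *message* $(\pi_j(i),c_{j,i})$. The path is given by $i_1=1$ and $i_{j+1}=\pi_j(i_j)$. The target is $\chi=\prod_jc_{j,i_j}$.

**Lemma 9.** *An algorithm that uses at most $T/4$ rounds and opens at most $KT/16$ cells in expectation estimates $\chi$ with mean squared error at least $1/2$.*

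**Theorem 10.** *There is an absolute constant $c>0$ with the following property. For $1\le r\le cd/\ln d$ and $B\ge4(r+1)$, there are a pool, an evaluation population and a prior on $\theta$ such that:*

- *some policy with budget $B$ has excess error at most $d^{-2}$;*
- *every $r$-round scheme that collects at most $c\,(d+dB/(r\ln d))$ ratings in expectation has excess error at least $1/2$, even if it has slack and may repeat ratings.*

The policy's predictions are bounded, so the theorem also rules out simulation with small error at this cost. Thus for fixed $\delta,\gamma>0$ and large $d$, Theorem 7 is optimal up to constants when $2\le r\le d^{1-\gamma}$ and $B\ge4(r+1)$.

*Proof.* Two repeated ratings can simulate one rating with slack, so it suffices to allow repetitions.

Put $T=4(r+1)$, $h=\lceil\log_2d\rceil+1$ and $g=4h$. For $K\le d$, a message fits in $h$ bits. One coordinate of $\theta$ equals $\chi$. The evaluation population measures this coordinate, and no user in the pool does. Of the remaining coordinates, those used below encode the messages, and each is measured by $B$ users of the pool.

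*Case $B<Tg$.* The claimed bound has order $d$. Take $K=\lfloor(d-2)/T\rfloor$. Store each message in one coordinate, as an integer times a very large constant. The policy follows the path with $T\le B$ ratings and arbitrarily small error. A rating opens at most one cell, so Lemma 9 gives the claim.

*Case $B\ge Tg$.* The claimed bound has order $dB/(r\ln d)$. Take $K=\lfloor(d-2)/(Tg)\rfloor$, which is positive for small $c$, and let $\beta=1/40$. There is a binary $2h\times g$ matrix $\Gamma$ such that, over $\mathbb F_2$:

1. every nontrivial combination of its rows has weight greater than $\beta g$;
2. within its last $h$ rows, any set of at most $\beta g$ columns is linearly independent.

Indeed, the binary entropy of $\beta$ is below $0.17$. A random matrix therefore violates these conditions with probability at most $2^{-0.33g}+2^{-0.08g}<1$.

Encode a message $\omega$ as $(\omega,\omega')\Gamma$, with $\omega'\in\mathbb F_2^h$ uniform and fresh for each cell. Store the codeword in $g$ coordinates as values $\pm a$, where $a^2=80/t$ and $t=\lfloor B/(Tg)\rfloor$.

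The policy follows the path, taking $t$ ratings per coordinate and decoding to the nearest codeword. By property 1, a cell is decoded wrongly with probability at most
$$2^{2h}e^{-a^2t\beta g/2}=(4e^{-4})^h\le d^{-3}/8 .$$
Its excess error is thus at most $4Td^{-3}/8\le d^{-2}$.

Now consider a scheme. Put $p=\beta/64$ and $t_0=\lfloor p^2/a^2\rfloor$. The two possible laws of the first $t_0$ ratings of a coordinate have total variation distance at most $a\sqrt{t_0}\le p$. We may therefore generate the ratings as follows. Each coordinate is *leaky* with a fixed probability at most $p$, independently of $\theta$ and of the other coordinates. If it is not leaky, its first $t_0$ ratings come from a law that does not depend on its sign.

Give the scheme the signs of all leaky coordinates. Also give it the sign of any coordinate for which it asks more than $t_0$ ratings, and call that coordinate *bought*. From these signs the scheme can generate all its ratings itself.

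In a preliminary round, open every cell with at least $\beta g/2$ leaky coordinates. By Markov's inequality, at most $KT/32$ cells are opened in expectation. Open any other cell in the round in which its number of bought coordinates reaches $\beta g/2$. Such a cell has received at least $(\beta g/2)p^2t/80\ge c_1B/T$ ratings, for an absolute constant $c_1>0$.

In a closed cell, fewer than $\beta g$ signs have been disclosed. By property 2 they are uniform and independent of the message. They can be generated by coin flips, with $\omega'$ drawn from its conditional law when the cell is opened.

The scheme thus yields an algorithm for the game with $r+1=T/4$ rounds. If the scheme collects at most $c_1KB/32$ ratings in expectation, this algorithm opens at most $KT/16$ cells in expectation. Lemma 9 applies, and $KB=\Omega(dB/(r\ln d))$. ∎

## 5. Conclusions and Future Work

Under Gaussian noise, a publisher limited to $r$ rounds can reproduce any adaptive review at $O(1+d/r)$ times its budget in expectation, plus $O(d\log d)$ ratings. No user has to answer twice. For exact reproduction with $B\ge2r$ this factor is optimal. With slack and a small failure probability, speculation saves a logarithmic factor.

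Several questions remain open. We do not know whether the term $d\log d$ in Theorem 5 can be removed, or whether its cost bound can be made to hold always. For mean squared error without slack, Theorems 5 and 10 leave a logarithmic gap. Theorems 7 and 10 leave a gap when $r$ is close to $d$. Finally, Lemma 1 is specific to Gaussian noise, and we claim nothing for other noise laws.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

A deposit adds two conditionally independent Gaussian vectors, which gives the first claim.

For a withdrawal, $vv^\top\preceq R$ implies that $v$ lies in the range of $R$ and that $v^\top R^+v\le1$. With a fresh $\zeta\sim N(0,1)$, put
$$y=v^\top R^+s+\sqrt{1-v^\top R^+v}\;\zeta .$$
Given $\mathcal H$, the pair $(s,y)$ is Gaussian. Moreover $y$ has mean $\langle v,\theta\rangle$ and variance $1$, and $\operatorname{Cov}(s,y)=v$. So $s-yv$ is independent of $y$, with mean $(R-vv^\top)\theta$ and covariance $R-vv^\top$. ∎

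### A.2 Proof of Lemma 2

The $\beta$-flat vectors between $0$ and $x$ form a compact set containing $0$. This set is closed under coordinatewise maxima, because raising other weights only relaxes the constraint of $u$. A maximizer $w$ of $\sum_uw_u$ is therefore its greatest element.

Let $G=\epsilon I+M(w)$. If $w_u<x_u$, then $w_uv_u^\top G^{-1}v_u=\beta$, since otherwise $w_u$ could be raised. As $\sum_uw_uv_u^\top G^{-1}v_u\le d$, there are at most $d/\beta$ such users. ∎

### A.3 Proof of Lemma 3

Change coordinates so that $X=I$. Let $\nu_1\ge\dots\ge\nu_d$ be the eigenvalues of $M_Y/s$. We claim that for each integer $J\ge1$, fewer than $4d/J$ of them exceed $6J^2$.

Suppose instead that the corresponding eigenvectors span a space $\mathcal E$ of dimension $n\ge4d/J$. Project all vectors orthogonally onto $\mathcal E$, which preserves (1). All matrices in the proof of the claim now act on $\mathcal E$.

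Users in the first $JL$ layers have $x_u^0\ge1/(2J^2)$. Hence
$$\sum_{j\le JL}M_{S_j\setminus D}\preceq2J^2I.\tag{5}$$
Let $Y'$ be the part of $Y$ in later layers. By (5), $M_{Y'}/s\succ4J^2I$. In particular $Y'$ is nonempty, so all of the first $JL$ layers exist.

For each $j\le JL$, (1) shows that $M_{S_j}$ is invertible on $\mathcal E$ and that $\operatorname{tr}(M_{S_j}^{-1}M_{Y'})\le|Y'|\le sm$. Therefore
$$\operatorname{tr}M_{S_j}^{-1}<\frac m{4J^2}.\tag{6}$$

Over $j\le JL$, the average of $|S_j\cap D|$ is at most $d/J$. By (5), the average of $\operatorname{tr}M_{S_j\setminus D}$ is at most $2Jn/L$. Divide each quantity by its bound and average the sum. This gives a layer $j$ with
$$|S_j\cap D|\le\frac{2d}J\le\frac n2,\qquad\operatorname{tr}M_{S_j\setminus D}\le\frac{4Jn}L .$$

Choose orthonormal vectors $f_1,\dots,f_{n'}\in\mathcal E$, with $n'\ge n/2$, orthogonal to the vectors of $S_j\cap D$. Two applications of Cauchy–Schwarz give
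$$\operatorname{tr}M_{S_j}^{-1}\ge\sum_i\frac1{f_i^\top M_{S_j}f_i}\ge\frac{(n/2)^2}{4Jn/L}=\frac{nL}{16J}\ge\frac m{4J^2}.$$
This contradicts (6) and proves the claim.

Taking $J=\lceil4d/i\rceil\le5d/i$ gives $1+\nu_i\le151(d/i)^2$. In the original space, $X+M_Y\preceq s(X+M_Y/s)$. Consequently
$$\ln\frac{\det(X+M_Y)}{\det X}\le d\ln s+d\ln151+2\ln\frac{d^d}{d!}\le d\ln s+8d.\qquad∎$$

### A.4 Proof of Lemma 4

Let $\mathcal T$ be the set of all $B$ requests, and let $x'$ be $x^0$ with the coordinates in $\mathcal T$ set to zero. Then $x\ge x'$ throughout the run.

Let $w^0$ be the $(\alpha/2)$-flattening of $x'$, and put $D=\mathcal T\cup\{u:w_u^0<x'_u\}$. By Lemma 2, $|D|\le B+2d/\alpha\le m$. Let $Y=\{u_1,\dots,u_n\}$ list the promoted users outside $D$, in order of promotion. It suffices to show that $n\le17m$.

We construct $\alpha$-flat vectors $w^1,\dots,w^n\le1$, where $w^i$ differs from $w^{i-1}$ only by an increase at $u_i$. Write $G_i=\epsilon I+M(w^i)$.

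Just before $u_i$ is promoted, $x\ge x'$ and $x$ equals $1$ on $u_1,\dots,u_{i-1}$. So $w^{i-1}\le x$. The maximality in Lemma 2 gives $G_{i-1}\preceq G(x)$. With $v=v_{u_i}$, it follows that
$$\lambda:=v^\top G_{i-1}^{-1}v>\alpha .$$

Raise the weight of $u_i$ by $\alpha/(2\lambda)<1/2$. Its old weight was at most $1/2$, so the new one is at most $1$. Also
$$w^i_{u_i}vv^\top\preceq\tfrac\alpha2G_0+\tfrac\alpha2G_{i-1}\preceq\alpha G_i ,$$
so $w^i$ is $\alpha$-flat. By the matrix determinant lemma, $\det G_i=(1+\alpha/2)\det G_{i-1}$.

Suppose that $s=n/m\ge1$, and let $X$ be as in Lemma 3. Then $X\preceq G_0$ and $G_n\preceq G_0+M_Y$. The quantity $\det(I+M_Y^{1/2}G^{-1}M_Y^{1/2})$ decreases as $G$ increases, so
$$n\ln(1+\tfrac\alpha2)\le\ln\frac{\det(G_0+M_Y)}{\det G_0}\le\ln\frac{\det(X+M_Y)}{\det X}\le8d+d\ln s .$$
Finally, $\ln(1+\alpha/2)\ge\alpha/3\ge2d/(3m)$. Thus $2s/3\le8+\ln s$, which forces $s<17$. ∎

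### A.5 Proof of Lemma 6

Let there be $n\le T$ transfers, and put $A=\sum_{j\le n}(y_j-\hat y_j)^2$. We first bound $A$.

Let $a_j=\langle w_j,z_j-\theta\rangle$, so that $y_j-\hat y_j=e_j-a_j$. Let $P$ be the orthogonal projection onto the span of $w_1,\dots,w_n$. The update changes the $w_j$-component of $z_j-\theta$ from $a_j$ to $e_j$. Hence
$$\|P(z_{j+1}-\theta)\|^2=\|P(z_j-\theta)\|^2-a_j^2+e_j^2 .$$
Summing over $j$ and using $\lambda_j>1/2$ gives $A\le2W+8W'$, where
$$W=\|P(z_1-\theta)\|^2,\qquad W'=\sum_j\lambda_je_j^2 .$$

The pilot estimate is independent of the base process. Given $P$, the variable $W$ is therefore chi-squared with at most $T$ degrees of freedom. By (4), $W'$ is a sum of at most $T$ squares of variables that are standard normal given their past. Both $e^{W/4}$ and $e^{W'/4}$ thus have expectation at most $2^{T/2}$. By Cauchy–Schwarz,
$$\mathbb Ee^{A/64}\le\mathbb Ee^{(W+W')/8}\le2^{T/2}.$$

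The $j$-th lattice has spacing $2\tau_j\rho_j$, with $\tau_j^2\ge\delta/2$. So $k_j\le1+|y_j-\hat y_j|/(\tau_j\rho_j)$, and
$$k_j^2\le\frac2\delta\big(1+(y_j-\hat y_j)^2\big)\big(1+\rho_j^{-2}\big).$$
Using $2k(k+1)\le4k^2$ and $1+t\le64e^{t/64}$, we obtain
$$\Pi^{-1}\le(2^{10}/\delta)^T\,e^{A/64}\prod_{j=1}^T(1+\rho_j^{-2}).$$
The $\rho_j$ are independent, with $\mathbb E\rho_j^{-2}=1$. One more application of Cauchy–Schwarz gives
$$\mathbb E\,\Pi^{-1/2}\le(2^{10}/\delta)^{T/2}\,2^{T/4}\,2^{T/2}\le(2^{12}/\delta)^{T/2}.\qquad∎$$

### A.6 Proof of Lemma 9

Whenever a round brings a stage to at least $K/2$ open cells, open the entire stage in that round. This at most doubles the number of open cells, so its expectation is at most $KT/8$.

Let the frontier $f$ be the first stage whose path cell is closed, with $f=T+1$ if there is none. Consider a round that opens $(f,i_f)$. Before the round, more than $K/2$ values of $\pi_f$ are unrevealed.

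Condition on the past, on the cells chosen in this round, and on the messages of all cells in later stages that are open by the end of the round. Then $\pi_f(i_f)$ is uniform among the unrevealed values.

From each such value $i$, follow the maximal chain of open cells
$$(f+1,i),\ (f+2,\pi_{f+1}(i)),\ \dots$$
These chains are disjoint, because the $\pi_j$ are permutations. Charge every cell on them. The frontier advances by one plus the length of a uniformly chosen chain. Its expected advance is therefore at most $1+(2/K)\cdot(\text{number of cells charged})$.

No cell is charged twice. Suppose that a cell is charged at frontier $f$ and again at a later frontier $f'>f$. The second chain starts at a value of $\pi_{f'}$ that is unrevealed before that later round. But the first chain reached the same cell through an open cell of stage $f'$, which revealed that value. This is a contradiction.

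The total expected advance is thus at most $T/4+(2/K)(KT/8)=T/2$. By Markov's inequality, with probability at least $1/2$ some path cell remains closed. The sign in that cell makes $\chi$ uniform given everything seen. On this event every estimate has conditional mean squared error at least $1$. ∎
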